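\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{{\it Remark}}[section]

\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\RT}{R_{\mathcal{A}^{\ast}}}

\begin{document}
\begin{frontmatter}

\title{A short proof of the asymptotic optimality of two-stage sparse linear
discriminant analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The two-stage linear discriminant analysis (TLDA) of Wang, Cao and Miao chooses
$p_0$ of $p$ features by $l_1$ minimization and refits Fisher's rule on them.
This note gives a short, self-contained proof of its selection consistency and
convergence rate. The usual expansion of the misclassification rate is replaced
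by one tangent line to $\log\Phi$, and the only concentration inequality needed
is the $\chi^2$ tail bound. With sample size $n$ and separation $\Delta_p$, the
logarithm of the ratio of the TLDA error to the Bayes error is shown to be
$O(\Delta_p(p_0+\log p)/n)$ with probability $1-O(p^{-1})$. The original rate
follows. We also show that it carries its stated probability $1-O(p^{-1})$
exactly when $\log p=O(p_0\sqrt{n\log p_0})$, so the proof covers every case in
which the original statement is true.
\end{abstract}

\end{frontmatter}

\section{Introduction}

When there are far more features than observations, linear discriminant analysis
(LDA) can do as badly as tossing a coin \citep{bickel2004}. One remedy is to
assume that Fisher's direction is sparse. \cite{cai2011} estimated this direction
by a linear program modelled on the Dantzig selector of \cite{candes2007}.
\cite{wang2013} used the same program only to choose features, and then ran LDA
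on the chosen ones. Their Theorems 2.1 and 2.2 say that this two-stage LDA (TLDA)
finds the right features and that its misclassification rate approaches the Bayes
error, both in difference and in ratio. For selection by a related penalized
method, see \cite{kolar2015}.

The proof in \cite{wang2013} imports its main steps. It takes an error bound from
inside the proof of Theorem 2 of \cite{cai2011}. It takes an expansion of the two
class-wise errors, which involve quadratic forms in the inverse sample covariance
matrix, from inside the proof of Theorem 1 of \cite{shao2011}. Finally it applies
a local estimate for ratios of normal tails, again from \cite{cai2011}.

Another line of work uses the fact that the excess error of a linear rule is
quadratic in the errors of its direction and its intercept. In fixed dimension
this goes back to \cite{efron1975}. \citet[Theorem 5.1]{girard2009} gave a
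nonasymptotic version, which is the earlier result closest to our approach. It
bounds the difference from the Bayes error, and so loses control of the ratio
when the Bayes error is small. Fast rates for sparse rules were obtained by
\cite{li2015}, \cite{cai2019} and \cite{fang2023}, and a general criterion for
convergence of the ratio by \cite{luo2015}. The last three papers let the
separation between the classes grow, provided that the estimation error is small
relative to its reciprocal, and \cite{cai2019} treat bounded and growing
separation as two cases.

In this note the expansions are removed. Since $\log\Phi$ is concave, it lies
below its tangent at the Bayes point. Averaging this bound over the two classes
produces a hyperbolic cosine, in which the first-order terms have already
cancelled. The resulting inequality bounds the ratio for every linear rule and
every separation, with no remainder term, smallness condition or division into
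cases. What is left is to bound two estimation errors, and one lower bound on the
sample covariance form does this for both stages. No inverse matrix is expanded,
and no result of the papers above is used.

Section 2 describes TLDA and states the results, including a necessary correction
to the probability in the original rate theorem. Section 3 contains closing
comments, and the Appendix contains the proofs. The classifier is unchanged, so
we refer to \cite{wang2013} for simulations and real data.

\section{Methods}

Consider two equally likely classes $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$,
and put
\[
\mu_a=\frac{\mu_1+\mu_2}{2},\quad \mu_d=\frac{\mu_1-\mu_2}{2},\quad
\beta_0=2\Sigma^{-1}\mu_d,\quad \Delta_p=\mu_d^T\Sigma^{-1}\mu_d .
\]
Write $\Phi$ and $\phi$ for the standard normal distribution function and
density. For $w\neq0$, let $R(w,a)$ be the misclassification rate of the rule
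that assigns $X$ to class 1 when $(X-a)^Tw>0$. Fisher's rule attains the Bayes
error $R=R(\beta_0,\mu_a)=\Phi(-\Delta_p^{1/2})$.

We observe independent samples of sizes $n_1$ and $n_2$ from the two classes,
with means $\bar X_1$ and $\bar X_2$. Set $n=n_1+n_2$ and
\[
\hat\mu_a=\frac{\bar X_1+\bar X_2}{2},\qquad
S_n=\frac1n\sum_{k=1}^2\sum_{j=1}^{n_k}(X_{k,j}-\bar X_k)(X_{k,j}-\bar X_k)^T .
\]
The $l_q$ norm of a vector is $|v|_q$, and $\|v\|_\Sigma=(v^T\Sigma v)^{1/2}$.
An index set used as a subscript denotes restriction to those coordinates. All
limits are taken as $n,p\to\infty$. The regularity conditions are those of
\cite{wang2013}: for a constant $c_0>1$,
\begin{equation}\label{cond}
\begin{gathered}
c_0^{-1}\le n_1/n_2\le c_0,\qquad
c_0^{-1}\le\la_{\min}(\Sigma)\le\la_{\max}(\Sigma)\le c_0,\\
\log p\le n,\qquad \Delta_p\ge c_0^{-1}.
\end{gathered}
\end{equation}

The proof rests on two propositions. The first is deterministic and is the source
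of the simplification.

\begin{prop}\label{risk}
Let $\Delta_p>0$ and $\gamma=1+1/\Delta_p$. For any $w\ne0$ and any $a$, put
$b=w^T(a-\mu_a)/\|w\|_\Sigma$. Then
\[
0\le\log\frac{R(w,a)}{R}\le
\frac{\gamma}{2}\,\|w-\beta_0\|_\Sigma^2+\frac{\gamma^2}{2}\,\Delta_p\,b^2 .
\]
\end{prop}

The second is a deviation bound of a standard kind. Selection uses it for single
coordinates, and refitting uses it for the support of $\beta_0$.

\begin{prop}\label{dev}
Assume (\ref{cond}) and $n\ge3$. Fix a vector $v$, a nonempty index set $\cB$ and
$1\le t\le3n$, and put $\ep=\sqrt{(|\cB|+t)/n}$. With probability at least
$1-5e^{-t}$,
\begin{equation}\label{devb}
|((S_n-\Sigma)v)_{\cB}|_2\le23c_0|v|_2\,\ep,\qquad
|(\bar X_k-\mu_k)_{\cB}|_2\le3c_0\,\ep\quad(k=1,2).
\end{equation}
When $v=\beta_0$, these bounds imply that $r=\bar X_1-\bar X_2-S_n\beta_0$
satisfies
\begin{equation}\label{res}
|r_{\cB}|_2\le K_0\Delta_p^{1/2}\ep,\qquad K_0=52c_0^{3/2}.
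\end{equation}
\end{prop}

We turn to TLDA. Let $\cA$ be the support of $\beta_0$. As in \cite{wang2013},
assume
\begin{equation}\label{sparse}
p_0=|\cA|=o(\sqrt{n/\log p}),\qquad \min_{j\in\cA}|(\beta_0)_j|\ge c_p>0 .
\end{equation}
The first stage computes
\begin{equation}\label{L1}
\hat\beta\in\arg\min\{|\beta|_1:\ |S_n\beta-(\bar X_1-\bar X_2)|_\infty\le\la_n\}
\end{equation}
and takes $\cA^\ast$ to be the indices of the $p_0$ largest $|\hat\beta_j|$. The
second stage computes the vector $\beta^\ast$ which vanishes outside $\cA^\ast$
and solves
\begin{equation}\label{refit}
(S_n\beta^\ast)_{\cA^\ast}=(\bar X_1-\bar X_2)_{\cA^\ast}.
\end{equation}
Once $p_0\le n-2$, this vector is almost surely unique and nonzero. The
misclassification rate of TLDA is $\RT=R(\beta^\ast,\hat\mu_a)$. For
definiteness, $\hat\beta=0$ if (\ref{L1}) is infeasible, and all ties are broken
by a fixed measurable function of $(S_n,\bar X_1-\bar X_2)$.

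\begin{thm}\label{select}
Assume (\ref{cond}), (\ref{sparse}) and
$c_p^2/(\Delta_pp_0\sqrt{\log p/n})\to\infty$. Take
$\la_n=C\sqrt{\Delta_p\log p/n}$ with a constant $C\ge2K_0$. Then, for all large
$n$,
\[
P(\cA^\ast=\cA)\ge1-10/p .
\]
\end{thm}

For the misclassification rate, write $\rho_n=p_0\sqrt{\log p_0/n}$. By
(\ref{sparse}), $\rho_n\to0$.

\begin{thm}\label{rate}
Let the hypotheses of Theorem \ref{select} hold. There is a constant $K$,
depending only on $c_0$, such that for all large $n$ and each $1\le t\le n$,
\begin{equation}\label{main}
0\le\log\frac{\RT}{R}\le K\Delta_p\,\frac{p_0+t}{n}
\end{equation}
with probability at least $1-10/p-5e^{-t}$. Consequently:\\
(1) $\RT-R\to0$ in probability.\\
(2) If $\Delta_p\rho_n\to0$ and $p_0\ge2$, then
\begin{equation}\label{orig}
\frac{\RT}{R}-1=O\bigl(p_0\Delta_p\sqrt{\log p_0/n}\bigr)
\end{equation}
with probability tending to one. This probability is $1-O(p^{-1})$ whenever
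\begin{equation}\label{range}
\log p=O(p_0\sqrt{n\log p_0}).
\end{equation}
\end{thm}

\cite{wang2013} state (\ref{orig}) with probability $1-O(p^{-1})$ without
condition (\ref{range}), which in particular excludes $p_0=1$. That statement
cannot be proved as printed. The next theorem, which is not used in proving the
others, shows that it fails for every sequence of models violating (\ref{range}).

\begin{thm}\label{conv}
Let the hypotheses of Theorem \ref{select} hold. For all large $n$ and each
$0\le z<1/4$,
\begin{equation}\label{low}
P\Bigl(\frac{\RT}{R}-1>\Delta_pz\Bigr)\ge\frac17\,e^{-4nz}.
\end{equation}
Hence (\ref{orig}) can hold with probability $1-O(p^{-1})$ only if (\ref{range})
holds.
\end{thm}

\begin{remark}
The model $\Sigma=I$, $\mu_1-\mu_2=(1,1,0,\dots,0)^T$, $n_1=n_2$,
$p=\lceil\exp(n^{3/4})\rceil$ meets all the original hypotheses and violates
(\ref{range}). The discrepancy arises because the expansion of \cite{shao2011}
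is an $O_P$ statement and supplies no exceptional probability of order $p^{-1}$.
\end{remark}

\begin{remark}
Inequality (\ref{main}) is stronger than the original rate. It gives
$\log(\RT/R)=O_P(\Delta_pp_0/n)$, also when $p_0=1$. Thus $\RT/R\to1$ in
probability as soon as $\Delta_pp_0/n\to0$. Moreover, the proofs use the
hypothesis on $c_p$ only through the weaker requirement
$c_p>16c_0\la_n\sqrt{p_0}$.
\end{remark}

\section{Discussions}

The theory of TLDA has been reduced to a tangent line, a $\chi^2$ tail bound and
one quadratic lower bound shared by the two stages. Most ingredients are known.
The argument in A.3 is the cone and restricted eigenvalue argument of
\cite{candes2007} and \cite{bickel2009}, with the entrywise perturbation step
found in \cite{geer2009}. It gives an $l_2$ error of the order obtained by
\cite{cai2019} for their adaptive program. The regression in A.2 is the first
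step of Bartlett's decomposition of a Wishart matrix \citep{anderson2003}. The
description of a linear rule by an angle and an offset is that of
\cite{efron1975} and \cite{girard2009}, and the latter has an inequality of the
form (\ref{angle}). The bounds on Mills' ratio are due to \cite{gordon1941}. Our
contribution is the tangent-line proof of Proposition \ref{risk}, of which we know
no earlier instance, together with its use for TLDA and Theorem \ref{conv}.

Proposition \ref{risk} does not depend on how $w$ was obtained, so it applies to
other linear classifiers as well. Its proof does use the symmetry between two
equally likely classes, and we make no claim for more than two classes. Like the
original theorems, ours take $p_0$ as known and $\la_n$ as deterministic, and do
not cover their choice by cross-validation.

\section*{Appendix A: Proofs}

\subsection*{A.1. Proof of Proposition \ref{risk}}

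Put $d=\Delta_p^{1/2}$ and $\kappa=\phi(d)/\Phi(-d)$. We use the classical facts
that $\log\Phi$ is concave and that $d\le\kappa\le d+1/d=\gamma d$.\footnote{For
a standard normal $N$, both $E(y-N)_+=y\Phi(y)+\phi(y)$ and
$E(y-N)_+^2=(1+y^2)\Phi(y)+y\phi(y)$ are positive. The first gives
$(\log\Phi)''=-\phi\,(y\Phi+\phi)/\Phi^2<0$, and at $y=-d$ they give the two
bounds on $\kappa$.} The tangent to $\log\Phi$ at $-d$ has slope $\kappa$, so
\[
\Phi(-d+y)\le Re^{\kappa y}\qquad\text{for all real }y.
\]
Let $u=w/\|w\|_\Sigma$ and $x=d-u^T\mu_d$. In the two classes $u^T(X-a)$ is
normal with variance 1 and mean $\pm(d-x)-b$. Therefore
\begin{equation}\label{exact}
R(w,a)=\tfrac12\Phi(-d+x+b)+\tfrac12\Phi(-d+x-b),
\end{equation}
and the tangent bound gives
\[
R(w,a)/R\le e^{\kappa x}\cosh(\kappa b)\le\exp(\kappa x+\kappa^2b^2/2).
\]
Since $\|\beta_0\|_\Sigma=2d$, we have
$\|2du-w\|_\Sigma=\bigl|\|\beta_0\|_\Sigma-\|w\|_\Sigma\bigr|
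\le\|w-\beta_0\|_\Sigma$. Expanding the square and using the triangle inequality,
\begin{equation}\label{angle}
8dx=\|2du-\beta_0\|_\Sigma^2\le4\|w-\beta_0\|_\Sigma^2 .
\end{equation}
With $\kappa\le\gamma d$, this proves the upper bound. The lower bound holds
because $R$ is the Bayes error.

\subsection*{A.2. Proof of Proposition \ref{dev}}

If $g\sim N_m(0,I)$, then $|g|_2$ exceeds $\sqrt m+\sqrt{2t}$ with probability at
most $e^{-t}$, and falls below $\sqrt m-\sqrt{2t}$ with probability at most
$e^{-t}$.\footnote{For $q>0$ we have $E\exp\{(1-q^{-2})|g|_2^2/2\}=q^m$. Markov's
inequality bounds $P(|g|_2\ge q\sqrt m)$ for $q\ge1$, and $P(|g|_2\le q\sqrt m)$
for $q\le1$, by $q^me^{-m(q^2-1)/2}\le e^{-m(q-1)^2/2}$. Take
$q=1\pm\sqrt{2t/m}$; the lower event is empty if $q\le0$.} Hence a centred
normal vector in $\mathbb R^{\cB}$ with covariance at most $\sigma^2I$ has norm
at most $2\sigma\sqrt n\,\ep$, except with probability $e^{-t}$. Taking
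$\sigma^2=c_0/n_k\le2c_0^2/n$ gives the two bounds on the means.

For the covariance we may assume by homogeneity that $v^T\Sigma v=1$, so that
$|\Sigma v|_2\le\sqrt{c_0}$ and $1\le\sqrt{c_0}\,|v|_2$. An orthogonal
transformation of the observations gives $nS_n=\sum_{i=1}^{n-2}Y_iY_i^T$ with
independent $Y_i\sim N_p(0,\Sigma)$. Put $\xi_i=v^TY_i$ and
$Z_i=Y_i-\xi_i\Sigma v$. Then $\xi\sim N_{n-2}(0,I)$, and the $Z_i$ are
uncorrelated with $\xi$, hence independent of it. Thus
\[
(S_n-\Sigma)v=\Bigl(\frac{|\xi|_2^2}{n}-1\Bigr)\Sigma v+\frac{|\xi|_2}{n}\,Z,
\qquad Z=\sum_i\frac{\xi_i}{|\xi|_2}Z_i,
\]
where $Z$ is centred normal with covariance $\Sigma-\Sigma vv^T\Sigma\le c_0I$.
Except with probability $3e^{-t}$,
\[
|\xi|_2\le4\sqrt n,\qquad \bigl||\xi|_2-\sqrt n\bigr|\le3\sqrt t,\qquad
|Z_{\cB}|_2\le2\sqrt{c_0n}\,\ep .
\]
Then $|((S_n-\Sigma)v)_{\cB}|_2\le(15+8)\sqrt{c_0}\,\ep$, which completes
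(\ref{devb}). Finally, (\ref{res}) follows from
\[
r=(\bar X_1-\mu_1)-(\bar X_2-\mu_2)-(S_n-\Sigma)\beta_0,
\]
since $|\beta_0|_2^2\le4c_0\Delta_p$ and $1\le c_0\Delta_p$.

\subsection*{A.3. Proof of Theorem \ref{select}}

Apply Proposition \ref{dev} with $t=3\log p$ to every singleton $\cB$, with $v$
equal to $\beta_0$ or to a coordinate vector. Here $\ep\le2\sqrt{\log p/n}$. We
obtain an event $\cE$, of probability at least $1-5p(p+1)p^{-3}\ge1-10/p$, on
which
\[
|r|_\infty\le\la_n,\qquad
\max_{i,j}|(S_n-\Sigma)_{ij}|\le46c_0\sqrt{\log p/n}.
\]
Work on $\cE$. Every $h$ satisfies
$h^TS_nh\ge c_0^{-1}|h|_2^2-46c_0\sqrt{\log p/n}\,|h|_1^2$. By (\ref{sparse}),
for large $n$,
\begin{equation}\label{curv}
|h|_2^2\le2c_0\,h^TS_nh\qquad\text{whenever }|h|_1\le2\sqrt{p_0}\,|h|_2 .
\end{equation}

Let $h=\hat\beta-\beta_0$. Since $\beta_0$ is feasible in (\ref{L1}), we have
$|S_nh|_\infty\le2\la_n$ and
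$0\ge|\hat\beta|_1-|\beta_0|_1\ge|h_{\cA^c}|_1-|h_{\cA}|_1$. Thus
$|h|_1\le2|h_{\cA}|_1\le2\sqrt{p_0}\,|h|_2$, and (\ref{curv}) gives
\[
|h|_2^2\le4c_0\la_n|h|_1\le8c_0\la_n\sqrt{p_0}\,|h|_2 .
\]
Now $p_0\la_n^2\le C^2\Delta_pp_0\sqrt{\log p/n}=o(c_p^2)$, so $|h|_2<c_p/2$ for
large $n$. Hence $|\hat\beta_j|$ is above $c_p/2$ on $\cA$ and below $c_p/2$
elsewhere, and $\cA^\ast=\cA$ on $\cE$.

\subsection*{A.4. Proof of Theorem \ref{rate}}

Intersect $\cE$ with the event of Proposition \ref{dev} for $v=\beta_0$ and
$\cB=\cA$, so that $\ep^2=(p_0+t)/n$. The intersection has probability at least
$1-10/p-5e^{-t}$. On it, $h=\beta^\ast-\beta_0$ is supported on $\cA$, and
(\ref{refit}) reads $(S_nh)_{\cA}=r_{\cA}$. By (\ref{curv}),
$|h|_2^2\le2c_0h_{\cA}^Tr_{\cA}$, and so by (\ref{res}),
\[
\|\beta^\ast-\beta_0\|_\Sigma\le\sqrt{c_0}\,|h|_2\le2c_0^{3/2}|r_{\cA}|_2
\le2c_0^{3/2}K_0\Delta_p^{1/2}\ep .
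\]
As $\beta^\ast$ is supported on $\cA$, the offset $b$ of the rule
$(\beta^\ast,\hat\mu_a)$ satisfies
\[
|b|\le\sqrt{c_0}\,|(\hat\mu_a-\mu_a)_{\cA}|_2\le3c_0^{3/2}\ep .
\]
Proposition \ref{risk}, with $\gamma\le1+c_0$, now gives (\ref{main}).

For part (1), take $t=\log p$ and put $\eta=K(p_0+\log p)/n$, which tends to 0 by
(\ref{sparse}). Once $\eta\le1/2$, convexity gives
$e^{\eta\Delta_p}-1\le2\eta e^{\Delta_p/2}$. Since $R\le e^{-\Delta_p/2}$, we get
$0\le\RT-R\le2\eta$ with probability at least $1-15/p$.

For part (2), fix $L\ge1$ and take $t=Ln\rho_n$, which lies in $[p_0,n]$ for
large $n$. Then
\[
0\le\RT/R-1\le e^{2KL\Delta_p\rho_n}-1=O(\Delta_p\rho_n)
\]
with probability at least $1-10/p-5e^{-Ln\rho_n}$, which tends to one. Under
(\ref{range}) we can choose $L$ with $Ln\rho_n\ge\log p$, and the probability is
at least $1-15/p$.

\subsection*{A.5. Proof of Theorem \ref{conv}}

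Use the notation of A.1 with $(w,a)=(\beta^\ast,\hat\mu_a)$. By (\ref{angle}),
$x\ge0$, so (\ref{exact}) gives $\RT\ge F(|b|)$, where
$F(y)=\{\Phi(-d+y)+\Phi(-d-y)\}/2$. We have $F(0)=R$ and
$F'(y)=\phi(d)e^{-y^2/2}\sinh(dy)$. This derivative is nonnegative for $y\ge0$,
and is at least $R\Delta_py/2$ on $[0,1]$ because $\phi(d)\ge dR$. Hence
\[
\RT/R-1\ge\Delta_p\min(b^2,1)/4 .
\]
The overall mean $\bar X=(n_1\bar X_1+n_2\bar X_2)/n$ has covariance $\Sigma/n$.
It is independent of $(S_n,\bar X_1-\bar X_2)$, and this pair determines both
$\beta^\ast$ and
$\hat\mu_a-\bar X=(n_2-n_1)(\bar X_1-\bar X_2)/(2n)$. Given the pair, $b$ is
therefore normal with variance $1/n$. Whatever its conditional mean,
\[
P(|b|>2\sqrt z)\ge\Phi(-2\sqrt{nz})\ge\phi(2\sqrt{nz}+1)
\ge\frac{e^{-4nz-1}}{\sqrt{2\pi}}\ge\frac17\,e^{-4nz}.
\]
This proves (\ref{low}).

Suppose that $P(\RT/R-1>M\Delta_p\rho_n)\le M'/p$ for positive constants $M,M'$
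and all large $n$. Taking $z=M\rho_n$ in (\ref{low}) gives
$\log p\le4Mn\rho_n+\log(7M')$. Since $p\to\infty$, condition (\ref{range})
follows.

\end{document}
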